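# The critical dataset size of overcomplete Restricted Boltzmann Machines at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the Bayes-optimal teacher-student problem for weakly coupled Restricted Boltzmann Machines (RBMs) with many more hidden than visible units. The machine has $N$ binary visible units, $P$ hidden units and symmetric priors, including all those that interpolate between Gaussian and binary variables. We assume $N\ll P\le N^{2-c}$ and an inverse temperature with $\beta^2P/N\to0$ and $\log(1/\beta)\ll P/N$. We prove exact formulas for the free energy, the teacher-student overlap and the generalization error. The individual patterns become learnable through a first order transition at
$$M_c=\frac{24\,\lambda_c}{\kappa^2\beta^4}\,N$$
examples, where $\kappa$ is the fourth cumulant of the hidden prior and $\lambda_c$ is an explicit functional of the weight prior. Below this size, every estimator has vanishing overlap with the patterns, although the student already knows the teacher's Hebbian matrix.

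**Highlights** (for the regime above)

- The Bayes-optimal learning curve of an RBM with $P\gg N$ is derived rigorously.
- The critical size scales as $N\beta^{-4}$, against $N\beta^{-2}$ for one hidden unit.
- The critical size diverges as the hidden prior becomes Gaussian.
- Gaussian weights are the hardest to learn.

## 1. Introduction

An RBM couples visible units $s\in\{\pm1\}^N$ to hidden units $\tau_1,\dots,\tau_P$ through patterns $\xi^1,\dots,\xi^P\in\mathbb R^N$. Integrating out the hidden layer gives
$$p_\xi(s)=z(\xi)^{-1}\exp\sum_{\mu=1}^PU\Big(\sqrt{\tfrac\beta N}\,\xi^\mu\cdot s\Big),\qquad U(x)=\log\mathbb E\,e^{x\tau}.\tag{1}$$
The *direct problem* is to describe (1) for random patterns. It was treated for general priors by the replica method [2], and rigorous free energy formulas are now available for binary and Gaussian hidden units [3, 4].

In the *inverse problem*, a student must infer the patterns of a teacher from $M=\alpha N$ examples. Critical values of $\alpha$ have been computed for a bounded number of hidden units [5–9]. Manzan and Tantari [1] studied how they depend on the priors, within the family
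$$\sqrt\Omega\,g+\sqrt{1-\Omega}\,\epsilon,\qquad g\sim\mathcal N(0,1),\quad\epsilon=\pm1.\tag{2}$$
They reduce to $P=1$ using the decoupling of hidden units found in [8], and obtain a continuous transition at
$$\alpha_c=\frac1{\beta^2d_\tau^2},\qquad d_\tau=\frac{1-\beta\Omega_\tau^2}{(1-\beta\Omega_\tau)^2}.\tag{3}$$
According to (3), Gaussian hidden units are the easiest to learn and the weight prior is irrelevant.

Much less is known for wide hidden layers. Published learning algorithms with guarantees typically require sparsity or bounded $\ell_1$ norms [10, 11], and they do not locate a threshold. In the related problem of matrix factorization with a generic prior, the rank-one formula has been proved for slowly growing rank [12]. At extensive rank, the transition at which individual factors are recovered has been studied by approximate theories and simulations [13, 14]. To our knowledge, no sharp recovery threshold was known for an RBM with at least as many hidden as visible units.

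In this paper we obtain one for overcomplete machines at weak coupling, in the regime (4) below. Within the family (2) it reads
$$\alpha_c=\frac{6\,\lambda_c(\Omega_\xi)}{(1-\Omega_\tau)^4\,\beta^4}.$$
The mechanism is as follows. The pair correlations responsible for (3) provide only $N^2/2$ numbers, which is negligible against the $NP$ unknown weights. The patterns must therefore be read from four-body correlations. At that order the hidden units decouple again, and each one behaves as a spiked tensor model.

Several ingredients come from earlier work. Non-Gaussian hidden units are known to generate many-body interactions [15, 16], and the use of fourth cumulants to remove a rotational ambiguity goes back to independent component analysis [17]. Our variational formula is that of rank-one tensor estimation [18, 19]. The proof uses Guerra's interpolation [20], the fixed-overlap method of [21], a Lindeberg replacement as in [22], and the Poincaré inequality of [23].

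The new step is the reduction of the RBM to that formula. It does not follow from standard channel universality, because the quartic part of the log-likelihood of a single example has variance of order $P\beta^4$, which may diverge.

Section 2 defines the model and Section 3 states the main results. Section 4 derives the critical size and its dependence on the priors. The main proofs are in Appendices A–D.

## 2. The overcomplete Teacher-Student framework

The teacher's weights $\hat\xi^\mu_i$ are i.i.d. from a symmetric sub-Gaussian law of variance one. The hidden variable $\tau$ is symmetric, has variance one, and is the sum of a bounded variable and an independent Gaussian, either of which may vanish. Hence $U''$ and all higher derivatives of $U$ are bounded. Neither prior depends on $N$. We put
$$\kappa=\mathbb E\tau^4-3.$$
The family (2) is included, with $\kappa=-2(1-\Omega_\tau)^2$.

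The dataset $\mathcal S=(s^1,\dots,s^M)$ consists of independent samples from $p_{\hat\xi}$. The student knows $P$, $\beta$ and the priors, and draws its weights $\xi$ from the posterior distribution given $\mathcal S$. Thus $\hat\xi$ and $\xi$ are conditionally i.i.d. given $\mathcal S$, which is the Nishimori property.

Write $\gamma=P/N$ and $\alpha=M/N$. We let $N\to\infty$ along any sequence such that, for some fixed $c>0$,
$$\gamma\to\infty,\quad P\le N^{2-c},\quad\beta^2\gamma\to0,\quad\log(1/\beta)=o(\gamma),\quad\alpha\beta^4\to\bar\alpha\in(0,\infty).\tag{4}$$
The third condition places the teacher deep in its paramagnetic phase, whose predicted boundary is $\beta^2\gamma\approx1$ [2]. The fourth excludes couplings that are exponentially small in $\gamma$.

The ratio $\gamma$ may grow arbitrarily slowly. By a diagonal argument, the results therefore also hold if one first takes the usual limit with $P/N$ and $M/N$ fixed, and then lets $\gamma\to\infty$, for example with $\beta=1/\gamma$.

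The model is invariant under permutations and sign changes of the patterns, so we measure learning by the overlap
$$Q(\hat\xi,\xi)=\max_{\text{permutations }\varpi}\ \frac1{NP}\sum_{\mu=1}^P\big|\hat\xi^\mu\cdot\xi^{\varpi(\mu)}\big|.$$
We also consider the Kullback–Leibler divergence $\mathsf D(p_{\hat\xi}\|p_\xi)$ and the Hebbian matrix $J_{ij}(\xi)=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$. The free energy per weight, measured from the teacher's log-likelihood, is
$$f_N=-\frac1{NP}\log\mathbb E_{\xi\sim\text{prior}}\prod_{a=1}^M\frac{p_\xi(s^a)}{p_{\hat\xi}(s^a)}.$$

## 3. Free energy and saddle point equation

Let $x$ have the law of one weight and let $z$ be an independent standard Gaussian. Define
$$\psi(r)=\mathsf D\big(\operatorname{law}(\sqrt r\,x+z)\,\big\|\,\mathcal N(0,1)\big)=\frac r2-I(x;\sqrt r\,x+z),$$
where $I$ is the mutual information, and
$$\lambda=\frac{\bar\alpha\kappa^2}{24},\qquad\Phi_\lambda(m)=\psi(4\lambda m^3)-\frac32\lambda m^4,\qquad\Phi^*_\lambda=\max_{m\ge0}\Phi_\lambda(m).\tag{5}$$
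For $\lambda>0$ the maximizers solve the saddle point equation $m=2\psi'(4\lambda m^3)$. They lie in $[0,1]$ because $\psi'\le1/2$.

**Theorem 1.** *Under the assumptions of Section 2, including (4),*
$$f_N\longrightarrow\frac\lambda2-\Phi_\lambda^*\qquad\text{in probability.}$$

We call $\lambda>0$ *regular* if $\Phi_\lambda$ has a unique maximizer, denoted by $m_\lambda$. We also call $\lambda=0$ regular and set $m_0=0$.

**Theorem 2.** *Under the same assumptions, let $\lambda$ be regular.*

1. *In probability, $Q(\hat\xi,\xi)\to m_\lambda$.*
2. *In probability,*
$$\frac{\mathsf D(p_{\hat\xi}\|p_\xi)}{P\beta^4}\to\frac{\kappa^2}{24}\big(1-m_\lambda^4\big),\qquad\frac1P\sum_{i<j}\big(J_{ij}(\xi)-J_{ij}(\hat\xi)\big)^2\to0.$$
3. *Every estimator $\tilde\xi(\mathcal S)$ consisting of $P$ patterns of norm $\sqrt N$ satisfies $\limsup\mathbb E\,Q(\hat\xi,\tilde\xi)\le\sqrt{m_\lambda}$.*

For comparison, if $\xi$ were independent of the teacher, the expectation of the second quantity in part 2 would tend to one.

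## 4. Exploring arbitrary priors

### 4.1. Transition to the retrieval phase

**Proposition 3.** *Let*
$$\lambda_c=\frac{27}{2048}\,\inf_{r>0}\frac{r^4}{\psi(r)^3}.\tag{6}$$
*Then $0<\lambda_c<\infty$. Every $\lambda<\lambda_c$ is regular, with $m_\lambda=0$. All but countably many $\lambda>\lambda_c$ are regular, with $m_\lambda\ge c_0/\sqrt\lambda$ for a constant $c_0>0$ depending only on the weight prior.*

*Proof.* We have $0<\psi(r)\le r/2$ for $r>0$. Bounding the divergence by its $\chi^2$ counterpart gives $\psi(r)\le\log\mathbb Ee^{rxx'}$, where $x'$ is an independent copy of $x$. Hence $\psi(r)\le Cr^2$, and the infimum in (6) is positive and finite.

In the variable $r=4\lambda m^3$,
$$\Phi_\lambda=\psi(r)-\tfrac38(4\lambda)^{-1/3}r^{4/3}.$$
This is negative for all $r>0$ if $\lambda<\lambda_c$, and positive for some $r$ if $\lambda>\lambda_c$. In the second case, a maximizer is positive and satisfies $16C\lambda^2m^6\ge\frac32\lambda m^4$.

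Finally, $\Phi^*_\lambda$ is a supremum of affine functions of $\lambda^{-1/3}$ with distinct slopes. It is differentiable outside a countable set, and the maximizer is unique at each point of differentiability. ∎

For $\kappa\neq0$, the critical size in the regime (4) is therefore
$$\alpha_c=\frac{24\,\lambda_c}{\kappa^2\beta^4}.\tag{7}$$
It separates two phases:

- a *Hebbian* phase, $\lambda<\lambda_c$, where the student learns $J(\hat\xi)$ but every estimator has vanishing overlap with the patterns;
- a *signal retrieval* phase, $\lambda>\lambda_c$, where student and teacher patterns pair up one to one with overlap $m_\lambda>0$.

The overlap jumps at $\lambda_c$, so the transition is of first order.

### 4.2. The role of the hidden prior

The hidden prior enters only through $\kappa^2$. In the family (2), the critical size is proportional to $(1-\Omega_\tau)^{-4}$. The ordering in (3) is thus reversed: binary hidden units are the easiest to learn, and $\Omega_\tau=1/2$ already requires sixteen times more data. For Gaussian hidden units $\lambda=0$, so the overlap vanishes for every finite $\bar\alpha$.

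### 4.3. The role of the weight prior

Let $\mathsf h$ denote differential entropy. We use the Shannon–Stam inequality [24]: for independent $Y_l$ with densities and finite variances,
$$\mathsf h\Big(\sum_lc_lY_l\Big)\ge\sum_lc_l^2\,\mathsf h(Y_l)\qquad\text{whenever }\sum_lc_l^2=1.\tag{8}$$
We have $\psi(r)=\frac12\log2\pi+\frac{1+r}2-\mathsf h(\sqrt r\,x+z)$. The Gaussian prior therefore minimizes $\psi$ and maximizes $\lambda_c$.

In the family (2), $\lambda_c$ is nondecreasing in $\Omega_\xi$. Indeed, passing from $\Omega$ to $\Omega'>\Omega$ replaces $Y=\sqrt r\,x+z$ by $\sqrt t\,Y+\sqrt{(1-t)(1+r)}\,g$, with $t=(1-\Omega')/(1-\Omega)$. By (8), this does not decrease the entropy.

The two ends of the family differ. For Gaussian weights, $\psi(r)=\frac12(r-\log(1+r))$, and (6) evaluates to $\lambda_c\approx1.976$. For binary weights, $\Phi_\lambda(1)\ge\lambda/2-\log2$, so $\lambda_c\le2\log2\approx1.386$.

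## 5. Conclusions

In the overcomplete weak-coupling regime, learning the pair interactions and learning the patterns take place on different scales of dataset size. We have located the second scale exactly. Its exponent, the order of the transition, and the roles of both priors all differ from those found for a single hidden unit.

The results concern the Bayes-optimal student and are information-theoretic. We do not determine the threshold exactly at finite $\gamma$ or finite $\beta^2\gamma$, and we do not show that an efficient algorithm attains it. For mismatched students, Theorem 2 gives only the lower bound (7) on the critical size. Finding their actual critical size is a natural next step.

## Appendix A. Weakly coupled measures on the cube

Constants $C$ may change from line to line and depend only on the priors, $c$ and $\bar\alpha$. For a matrix, $\|\cdot\|$ is the operator norm.

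For a function $g$ on the cube, let $g^{(i)}$ be $g$ with the $i$-th spin flipped. Put $\partial_ig=\frac{s_i}2(g-g^{(i)})$ and $\partial_S=\prod_{i\in S}\partial_i$. Then
$$\partial_j(gh)=g\,\partial_jh+h^{(j)}\partial_jg,\qquad h^{(j)}=h-2s_j\partial_jh.\tag{A.1}$$

Call $F$, and the measure $p_F\propto e^F$, *$\delta$-weak* if $F$ is even and the matrix $K(s)=(\partial_i\partial_jF(s))_{ij}$ satisfies $\|K(s)\|\le\delta$ for every $s$. This class of functions is convex.

By the spectral gap theorem of Anari, Jain, Koehler, Pham and Vuong [23], there are absolute constants $\delta_0\in(0,1)$ and $C$ such that $\sup_s\|K(s)\|\le\delta_0$ implies
$$\operatorname{Var}_{p_F}(g)\le C\sum_i\mathbb E_{p_F}(\partial_ig)^2\qquad\text{for all }g.\tag{A.2}$$

In this appendix, expectations refer to a $\delta$-weak measure with $\delta\le\delta_0$. For $|u|^2\le2$, the variable $h=u\cdot s$ is centered and $\sum_i(\partial_ih^n)^2\le C_n(1+|h|)^{2n-2}$. Applying (A.2) to $h^n$ gives, by induction,
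$$\mathbb E|u\cdot s|^{2n}\le C_n.\tag{A.3}$$

For polynomials of degree at most four, define
$$[g,g']=\sum_S(\mathbb E\,\partial_Sg)(\mathbb E\,\partial_Sg'),\qquad[g]^2=[g,g].$$
The sum includes $S=\emptyset$.

**Lemma A.** *For such polynomials, $\big|\mathbb E(gg')-[g,g']\big|\le C\delta\,[g][g']$.*

*Proof.* Since $\sum_j[\partial_jg]^2\le4[g]^2$, iterating (A.2) gives $\|g\|_{L^2}\le C[g]$. Let $\theta_i=\tanh\partial_iF$ be the conditional mean of $s_i$ given the other spins. It is centered, and
$$|\partial_j\theta_i|\le|K_{ij}|,\qquad|\partial_j\theta_i-(1-\theta_i^2)K_{ij}|\le K_{ij}^2,\qquad\sum_jK_{ij}^2\le\delta^2.\tag{A.4}$$

*Step 1: $\|\theta_ig\|_{L^2}\le C\delta[g]$.* By (A.2) and (A.4), $\mathbb E\theta_i^2\le C\delta^2$. Hence $(\mathbb E\,\theta_ig)^2\le C\delta^2[g]^2$. Applying (A.2) and (A.1) to $\theta_ig$ gives
$$\|\theta_ig\|_{L^2}^2\le C\delta^2[g]^2+C\sum_j\|\theta_i\partial_jg\|_{L^2}^2.$$
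The claim follows by induction on the degree.

*Step 2: approximate eigenfunctions.* Say that $g$ has *level $l$* if it has degree at most $l$ and $\mathbb E\,\partial_Sg=0$ for all $|S|<l$. The map from the coefficients of $g$ to $(\mathbb E\,\partial_Sg)_S$ is unitriangular. Every polynomial of degree at most four is therefore a $[\cdot,\cdot]$-orthogonal sum of polynomials of levels $0,\dots,4$. If $g$ has level $l\ge1$, then each $\partial_jg$ has level $l-1$, and
$$\sum_j[\partial_jg,\partial_jg']=l\,[g,g'].$$

Put $\mathcal Lg=\sum_i(s_i-\theta_i)\partial_ig$. We claim that
$$\|\mathcal Lg-lg\|_{L^2}\le C\delta[g]\qquad\text{if }g\text{ has level }l.\tag{A.5}$$
This is clear for $l=0$. For $l\ge1$ the function $\mathcal Lg-lg$ is centered, and (A.1) gives
$$\partial_j(\mathcal Lg-lg)=\big(\mathcal L-(l-1)\big)\partial_jg-\sum_{i\ne j}(\partial_j\theta_i)\big(\partial_ig-2s_j\partial_j\partial_ig\big).$$
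By (A.4), the last sum, viewed as a vector indexed by $j$, has Euclidean norm at most $(\delta+\delta^2)|\partial g|+2\delta\|\partial^2g\|_F$. Now (A.2) and induction on $l$ prove (A.5).

*Step 3: conclusion.* It suffices to treat $g$ of level $l$, and we use induction on $l$. For $l=0$ we have $\mathbb E(gg')=[g,g']$. For $l\ge1$, the following equalities hold up to errors of at most $C\delta[g][g']$:
$$l\,\mathbb E(gg')\approx\mathbb E(g'\mathcal Lg)=\sum_i\mathbb E\big((1-\theta_i^2)\,\partial_ig\,\partial_ig'\big)\approx\sum_i[\partial_ig,\partial_ig']=l\,[g,g'].$$
The first approximation is (A.5). The second uses Step 1 and the induction hypothesis. ∎

Taking $g=g'$ linear shows that the zero-diagonal matrix $B=\mathbb E\,ss^\top-\mathrm{Id}$ satisfies
$$\|B\|\le C\delta.\tag{A.6}$$

## Appendix B. The divergence between two machines

We rescale weights by $N^{-1/2}$. The rescaled $N\times P$ matrix is $V$, its columns are $v_\mu$, and $V_S$ is the submatrix with columns in $S$. Put
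$$h_\mu=v_\mu\cdot s,\qquad F_V=\sum_\mu U(\sqrt\beta\,h_\mu),\qquad p_V=p_{F_V}.$$

### B.1. Typical weights

With $\omega=N^{-1/2}\log N$, let
$$\mathcal C=\{u\in\mathbb R^N:\ \big||u|^2-1\big|\le N^{-1/3},\ \|u\|_\infty\le\omega\}.$$
Let $\Gamma_\mu$ be $v_\mu v_\mu^\top$ with its diagonal set to zero. For a large constant $C_1$, let $\mathcal T$ be the set of $V$ with the following properties.

- **(T1)** All columns lie in $\mathcal C$, $|v_\mu\cdot v_\nu|\le N^{-1/3}$ for $\mu\ne\nu$, and $\sum_{i,\mu}v_{i\mu}^6\le C_1P/N^2$.
- **(T2)** $\|VV^\top-\gamma\,\mathrm{Id}\|\le C_1\sqrt\gamma$, and $\|V_S\|^2\le C_1\big(1+\frac{|S|}N\log\frac{eP}{|S|}\big)$ for every nonempty $S$.
- **(T3)** The Gram matrix of $\Gamma_1,\dots,\Gamma_P$ has norm at most $C_1\sqrt\gamma$.

The prior probability of $\mathcal T$ tends to one. Property (T1) follows from sub-Gaussian tails, Bernstein's inequality and the law of large numbers. Property (T2) follows from the standard norm bounds for sub-Gaussian matrices [25, Theorems 4.4.5 and 4.6.1], with a union bound over $S$.

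For (T3), let $G$ be the off-diagonal part of the Gram matrix, and expand $\mathbb E\operatorname{tr}G^4$. The covariance of $\Gamma_\mu$ is $2N^{-2}$ times the identity on a space of dimension $\binom N2$. A term with four distinct indices therefore has expectation at most $8N^{-6}$. The at most $2P^3$ other terms are bounded by $\mathbb EG_{12}^4\le CN^{-4}$. Thus
$$\mathbb E\|G\|^4\le C(P^4N^{-6}+P^3N^{-4})=o(\gamma^2).$$
The diagonal of the Gram matrix is bounded by (T1), so (T3) holds with probability tending to one.

On $\mathcal T$ we have $\|V\|^2\le C\gamma$. The entrywise square satisfies $\|V\circ V\|^2\le C\gamma$, because its row sums are at most $C\gamma$ and its column sums are at most 2.

### B.2. Quadratic and quartic interactions

Let $e_4$ be the fourth elementary symmetric polynomial. In terms of the power sums $\mathsf p_k$,
$$24e_4=\mathsf p_1^4-6\mathsf p_1^2\mathsf p_2+3\mathsf p_2^2+8\mathsf p_1\mathsf p_3-6\mathsf p_4.\tag{B.1}$$
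Put $t_u(s)=\kappa\beta^2e_4(u_1s_1,\dots,u_Ns_N)$ and $\rho(x)=U(x)-x^2/2-\kappa x^4/24$. Up to an additive constant, (B.1) gives
$$F_V=A_V+T_V+R_V,\qquad T_V=\sum_\mu t_{v_\mu},\qquad R_V=\sum_\mu\rho(\sqrt\beta\,h_\mu),$$
with the quadratic part
$$A_V=\sum_\mu\Big[\Big(\frac\beta2+\frac{\kappa\beta^2}4|v_\mu|^2\Big)h_\mu^2-\frac{\kappa\beta^2}3\,h_\mu\sum_iv_{i\mu}^3s_i\Big].$$

For functions on the cube, $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ denote covariance and standard deviation under the uniform measure. Since $\|V\|\,\|V\|_F\le C\sqrt{\gamma P}$ on $\mathcal T$,
$$\|A_V\|_0\le C\sqrt{\gamma P},\qquad\big\|A_V-\tfrac\beta2|V^\top s|^2\big\|_0\le C\beta^2\sqrt{\gamma P}.\tag{B.2}$$
Finally, set $\sigma_V(u)=\sum_\nu(u\cdot v_\nu)^4$.

**Lemma B.** *There is $\delta=C\beta\sqrt\gamma\to0$ such that the following hold uniformly over $V\in\mathcal T$, $u,u'\in\mathcal C$ and $\delta$-weak measures $p$.*

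(a) *$F_V$ is $\delta$-weak.*

(b) *The terms of $\sigma_V(u)$ other than the $L$ largest sum to at most $C/L+o(1)$. In particular, $\sigma_V(u)\le C$ and $\sigma_V(v_\mu)=1+o(1)$.*

(c) *$(t_u,T_V)_0=\frac{\kappa^2\beta^4}{24}\sigma_V(u)+o(\beta^4)$.*

(d) *$\operatorname{Var}_pR_V=o(P\beta^4)$ and $\sum_{i<j}(\mathbb E_p\partial_i\partial_jT_V)^2=o(P\beta^4)$.*

(e) *$\operatorname{Cov}_p(t_u,t_{u'})=\frac{\kappa^2\beta^4}{24}(u\cdot u')^4+o(\beta^4)$.*

*Proof.* (a) Fix $s$ and $y>0$. Let $S=\{\mu:h_\mu^2>y\}$, and suppose $n=|S|\geq1$. By (T2),
$$yn\le C_1\big(N+n\log(eP/n)\big).$$
If $\log(eP/n)\le y/(2C_1)$, this gives $n\log(eP/n)\le N$. Otherwise $n\log(eP/n)\le eP\,e^{-y/(4C_1)}$. In both cases $\|V_S\|^2\le C(1+\gamma e^{-y/(4C_1)})$. Multiplying by $\beta$ and integrating over $0<y<1/\beta$, we get
$$\Big\|\sum_\mu\min(1,\beta h_\mu^2)\,v_\mu v_\mu^\top\Big\|\le C(1+\beta\gamma).\tag{B.3}$$

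For $i\ne j$, $\partial_i\partial_jF_V$ is the average of the ordinary mixed derivative as coordinates $i,j$ range over $[-1,1]^2$. Taylor's formula gives
$$\partial_i\partial_jF_V=\beta\sum_\mu v_{i\mu}v_{j\mu}\Big[U''-\sqrt\beta\,U'''\,(s_iv_{i\mu}+s_jv_{j\mu})+O\big(\beta v_{i\mu}^2+\beta v_{j\mu}^2\big)\Big],$$
where the derivatives are evaluated at $\sqrt\beta\,h_\mu$. We have $|U''(x)-1|+U'''(x)^2\le C\min(1,x^2)$, and deleting the diagonal of a matrix at most doubles its norm. The three terms are bounded as follows.

- After subtracting $\beta\gamma\,\mathrm{Id}$, the first has norm at most $C\beta\sqrt\gamma+C\beta(1+\beta\gamma)$, by (T2) and (B.3).
- The second has norm at most $C\beta^{3/2}\|V\circ V\|\sqrt{1+\beta\gamma}$, by (B.3).
- The third has Frobenius norm at most $C\beta^2(\sum v_{i\mu}^6)^{1/2}\|V\|_F\le C\beta^2\gamma$.

Each bound is $O(\beta\sqrt\gamma)$.

(b) By (T2), the $j$-th largest value of $(u\cdot v_\nu)^2$ is at most $C(1/j+N^{-1}\log(eP/j))$. Squaring and summing over $j>L$ gives $C/L+CP/N^2$. The last assertion follows from (T1) by letting $L$ grow slowly.

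(c) We have $(t_u,t_v)_0=\kappa^2\beta^4e_4(u_1v_1,\dots,u_Nv_N)$. For $u,v\in\mathcal C$, (B.1) yields
$$(t_u,t_v)_0=\frac{\kappa^2\beta^4}{24}\Big((u\cdot v)^4+O\big(\omega^2(u\cdot v)^2+\omega^4\big)\Big).\tag{B.4}$$
Sum over the columns of $V$, and use $\omega^2\gamma+P\omega^4\to0$.

(d) Since $|\rho'(x)|\le C|x|^5$ and $|\rho''(x)|\le Cx^4$,
$$\partial_iR_V=\sum_\mu v_{i\mu}\sqrt\beta\,\rho'(\sqrt\beta\,h_\mu)+O\Big(\beta^3\sum_\mu v_{i\mu}^2(1+|h_\mu|)^4\Big).$$
The bounds on $\|V\|$ and $\|V\circ V\|$, together with (A.2) and (A.3), give $\operatorname{Var}_pR_V\le C\gamma\beta^6P=o(P\beta^4)$.

With $B$ as in (A.6), direct differentiation gives, for $i\ne j$,
$$\mathbb E_p\partial_i\partial_jt_v=\kappa\beta^2v_iv_j\Big[\tfrac12v^\top Bv-v_i(Bv)_i-v_j(Bv)_j+v_iv_jB_{ij}\Big].\tag{B.5}$$
Sum over the columns and omit the factor $\kappa\beta^2$. We bound each term in Frobenius norm.

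- The first term is $\frac12\sum_\mu\operatorname{tr}(\Gamma_\mu B)\,\Gamma_\mu$. By (T3), its norm is at most $C\sqrt\gamma\,\|B\|_F\le C\delta\sqrt P$.
- The next two have norm at most $C\omega^2\delta\sqrt P\,\|V\|$.
- The last has norm at most $P\omega^4\|B\|_F$.

All of these are $o(\sqrt P)$.

(e) For one vector $v\in\mathcal C$, the matrix (B.5) has Frobenius norm at most $C\delta\beta^2$. Derivatives of $t_v$ of odd order have mean zero by symmetry. Apply Lemma A to the centered functions and use (B.4). ∎

**Proposition B.** *Let $V\in\mathcal T$. Let $\bar F,\bar A,\bar T$ be the averages of $F_{V'},A_{V'},T_{V'}$ under any probability measure on $\mathcal T$. Then, uniformly,*
$$\mathsf D(p_V\|p_{\bar F})=\frac12\|\bar T-T_V\|_0^2+\frac{1+o(1)}2\|\bar A-A_V\|_0^2+o(P\beta^4).$$

*Proof.* The functions $F_y=(1-y)F_V+y\bar F$ are $\delta$-weak. Taylor's formula for their log-partition function gives
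$$\mathsf D(p_V\|p_{\bar F})=\int_0^1(1-y)\operatorname{Var}_{p_{F_y}}(\bar F-F_V)\,dy.$$
Apply Lemma A to the centered version of $(\bar A-A_V)+(\bar T-T_V)$. Its mean derivatives of odd order vanish. Those of order four are the coefficients of $\bar T-T_V$. By Lemma B(d), those of order two differ from the coefficients of $\bar A-A_V$ by $o(\beta^2\sqrt P)$ in Euclidean norm.

The remainders $R$ change the standard deviation by $o(\beta^2\sqrt P)$, again by Lemma B(d). Finally, $\|\bar T-T_V\|_0^2\le CP\beta^4$ by Lemma B(b,c), so all errors have the stated form. ∎

### B.3. Conditioning the prior

From now on, $V$ denotes the teacher and $V'$ the student. By the Nishimori property, the posterior mass of $\mathcal T$ tends to one in probability. Conditioning the prior on $\mathcal T$ therefore changes the law of $(V,\mathcal S,V')$ by $o(1)$ in total variation. It changes $NPf_N$ by $o(1)$ in probability.

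We work with this conditioned prior, denoted by $\pi$, until the last paragraph of the proof. Note that $NP\,\mathbb Ef_N=I(V;\mathcal S)$.

## Appendix C. Upper bound on the free energy

**Proposition C.** $\limsup\mathbb Ef_N\le\lambda/2-\Phi_\lambda^*$.

*Proof.* We first reveal the quadratic interactions. By (B.2), $A_V$ lies in a ball of radius $C\sqrt{\gamma P}$ in dimension $\binom N2$. Let $\Theta$ be its nearest point in a minimal $\beta^3\sqrt P$-net of this ball. By (4), the entropy of $\Theta$ is at most $N^2\log(C\sqrt\gamma/\beta^3)=o(NP)$. Hence
$$I(V;\mathcal S)\le I(V;\mathcal S\mid\Theta)+o(NP).$$

Let $Y_y=\sqrt{yN}\,V+Z$, where $Z$ has independent standard Gaussian entries. Let $\mathcal F_{a,y}$ be generated by $\Theta,s^1,\dots,s^a,Y_y$, and define
$$I_a(y)=I(V;s^1,\dots,s^a,Y_y\mid\Theta),\qquad q_a(y)=\frac1P\,\mathbb E\big\|\mathbb E[V\mid\mathcal F_{a,y}]\big\|_F^2.$$
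The function $q_a$ is nondecreasing, with values in $[0,2]$. The I-MMSE identity [26] states that the derivative of the mutual information in $y$ is half the minimum mean square error of $\sqrt N\,V$. Thus
$$I_a'(y)=\frac{NP}2\big(1-q_a(y)+o(1)\big).\tag{C.1}$$

Next we bound the information in one more example. Let bars denote conditional expectations given $\mathcal F_{a,y}$. The true predictive law minimizes the expected divergence, so
$$I_{a+1}(y)-I_a(y)\le\mathbb E\,\mathsf D(p_V\|p_{\bar F}).$$
Since $\Theta$ is known, $\|\bar A-A_V\|_0\le2\beta^3\sqrt P$. Let $\tilde V$ be a conditionally independent copy of $V$. Lemma B(b,c) gives
$$\mathbb E\|\bar T-T_V\|_0^2=\mathbb E\|T_V\|_0^2-\mathbb E(T_V,T_{\tilde V})_0=\frac{\kappa^2\beta^4}{24}\Big(P-\mathbb E\sum_{\mu,\nu}(v_\mu\cdot\tilde v_\nu)^4\Big)+o(P\beta^4).$$
By Jensen's inequality, the terms with $\mu=\nu$ alone sum to at least $Pq_a(y)^4$. Proposition B therefore yields
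$$I_{a+1}(y)-I_a(y)\le\frac{NP}M\Big(\frac\lambda2\big(1-q_a(y)^4\big)+o(1)\Big).\tag{C.2}$$

Fix $m\ge0$ and $\eta>0$, and put $r=4\lambda m^3$. We exchange side information for examples along the path $y_a=\zeta+r(1-a/M)$, where $\zeta\in[0,\eta]$. By (C.1) and (C.2),
$$I_{a+1}(y_{a+1})-I_a(y_a)\le\frac{NP}{2M}\Big(\lambda\big(1-q_a(y_{a+1})^4\big)-r\big(1-q_a(y_a)\big)+o(1)\Big).$$
Since $q_a$ is monotone and bounded, the average of $q_a(y_a)-q_a(y_{a+1})$ over $\zeta$ is at most $2r/(M\eta)=o(1)$. Also, $rq-\lambda q^4\le3\lambda m^4$ for every real $q$. Summing over $a$ and averaging over $\zeta$, we obtain
$$I(V;\mathcal S\mid\Theta)\le I_0(r+\eta)+\frac{NP}2\big(\lambda-r+3\lambda m^4+o(1)\big).$$

As $\Theta$ is a function of $V$, we have $I_0(y)\le I(V;Y_y)$. Mutual information is concave in the input law, and $\mathcal T$ has probability $1-o(1)$ under the product prior. Hence
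$$I_0(y)\le(1+o(1))\,NP\,\big(y/2-\psi(y)\big).$$
Letting $\eta\to0$ gives $\limsup\mathbb Ef_N\le\lambda/2-\Phi_\lambda(m)$. Optimize over $m$. ∎

## Appendix D. Decoupling of the hidden units

### D.1. A factorized bound on the likelihood

Write $X(g)=\sum_a\big(g(s^a)-\mathbb E_{p_V}g\big)$. The log-likelihood ratio of a student $V'$ is
$$\ell(V')=X(F_{V'}-F_V)-M\,\mathsf D(p_V\|p_{V'}),$$
and the posterior density with respect to $\pi$ is $\exp(\ell(V')+NPf_N)$.

For $u\in\mathcal C$, let $\phi_u=t_u+\rho(\sqrt\beta\,u\cdot s)$, and let $\tilde\phi_u$ be $\phi_u$ clipped to $[-\frac12,\frac12]$. By (B.1), $|\phi_u|\le C\beta^2(1+|u\cdot s|)^4$. Under every $\delta$-weak measure, (A.3) and Lemma B(e) therefore give
$$\|\tilde\phi_u\|_{L^6}\le C\beta^2,\qquad\mathbb E|\phi_u-\tilde\phi_u|\le C\beta^8,\qquad M\operatorname{Cov}(\tilde\phi_u,\tilde\phi_{u'})=N\big(\lambda(u\cdot u')^4+o(1)\big).\tag{D.1}$$
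The last identity also uses $\|\tilde\phi_u-t_u\|_{L^2}\le C\beta^3$. Define the one-unit Hamiltonian
$$H(u)=X(\tilde\phi_u)+\lambda N\sigma_V(u)-\frac{\lambda N}2.$$

Let $\mathcal G$ be the set of $V'\in\mathcal T$ with $\sum_{\mu,a}|\phi_{v'_\mu}-\tilde\phi_{v'_\mu}|(s^a)\le\beta NP$. The pairs $(V',\mathcal S)$ and $(V,\mathcal S)$ have the same law. By (D.1) and Markov's inequality, the posterior mass of $\mathcal G$ tends to one in probability.

**Lemma D1.** *With probability tending to one, every $V'\in\mathcal G$ satisfies*
$$\ell(V')\le-\frac\lambda2NP+\sum_\mu H(v'_\mu)-\frac M8\|A_{V'}-A_V\|_0^2+o(NP).$$

*Proof.* Put $\Delta=A_{V'}-A_V$. Proposition B and Lemma B(b,c) give
$$M\,\mathsf D(p_V\|p_{V'})\ge\lambda N\Big(P-\sum_\mu\sigma_V(v'_\mu)\Big)+\frac M4\|\Delta\|_0^2-o(NP).$$
On the other hand,
$$X(F_{V'}-F_V)=X(\Delta)+\sum_\mu X(\phi_{v'_\mu})-X(T_V+R_V).$$
The last term is centered and has variance $O(MP\beta^4)=O(NP)$, by Lemmas A and B. In the middle sum, clipping costs $o(NP)$ on $\mathcal G$. For the first term, Cauchy–Schwarz gives
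$$X(\Delta)\le\frac M8\|\Delta\|_0^2+\frac2M\sum_{i<j}X(s_is_j)^2.$$
The final term here does not depend on $V'$, and its expectation is at most $N^2=o(NP)$. ∎

### D.2. One student unit against all teacher units

Let $\pi_1$ be the unconditioned prior of one column, and put $Z(\mathcal B)=\int_{\mathcal B}e^{H}d\pi_1$ for $\mathcal B\subset\mathcal C$. For regular $\lambda$ and $\eta>0$, let $\mathcal B_\eta$ be the set of $u\in\mathcal C$ such that
$$\Big|\max_\nu|u\cdot v_\nu|-m_\lambda\Big|>\eta\qquad\text{or}\qquad|\sigma_V(u)-m_\lambda^4|>\eta.$$

**Lemma D2.** *With probability tending to one, $N^{-1}\log Z(\mathcal C)\le\Phi_\lambda^*+o(1)$. If $\lambda$ is regular, then for every $\eta>0$ there is $c_\eta>0$ such that $N^{-1}\log Z(\mathcal B_\eta)\le\Phi_\lambda^*-c_\eta$ with probability tending to one.*

*Proof.* We condition on $V$ and consider only sets of positive $\pi_1$-measure.

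*Step 1: Gaussian replacement.* Each example contributes an independent centered process $W(u)$ to $H$, with $|W|\le1$. Let $\langle\cdot\rangle$ be any probability measure on $\mathcal C$ that is independent of $W$. For $0\le y\le1$, the third derivative of $y\mapsto\log\langle e^{yW}\rangle$ is at most $8\langle|W|^3e^{|W|}\rangle\langle e^{|W|}\rangle$ in absolute value. Hölder's inequality and (D.1) give
$$\mathbb E\log\langle e^W\rangle=\tfrac12\,\mathbb E\big(\langle W^2\rangle-\langle W\rangle^2\big)+O(\beta^6).$$
The same expansion holds for a Gaussian process with the covariance of $W$.

Replacing the examples one at a time thus changes $\mathbb E\log Z(\mathcal B)$ by $O(M\beta^6)=o(N)$. It turns $X(\tilde\phi_u)$ into a centered Gaussian process $G(u)$ with covariance $N(\lambda(u\cdot u')^4+o(1))$. We call the resulting partition function $Z^G$.

Moreover, $|\log\langle e^W\rangle|\le C\langle|W|\rangle$. The Efron–Stein inequality gives $\operatorname{Var}\log Z(\mathcal B)\le CM\beta^4=O(N)$. It therefore suffices to bound $\mathbb E\log Z^G(\mathcal B)$.

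If $\lambda=0$, Jensen's inequality bounds this by $\log\pi_1(\mathcal B)+o(N)$. By Lemma B(b), every $u\in\mathcal B_\eta$ then has an overlap with some column that is bounded away from zero. Sub-Gaussianity makes $\pi_1(\mathcal B_\eta)$ exponentially small in $N$, which proves the lemma in this case. Assume from now on that $\lambda>0$.

*Step 2: fixing the largest overlaps.* Fix an integer $L\ge2$. A *cell* is specified by distinct indices $\nu_1,\dots,\nu_L$ and a vector $b\in(L^{-2}\mathbb Z\cap[-2,2])^L$. It consists of those $u\in\mathcal C$ whose $L$ largest absolute overlaps occur at these indices and satisfy $|u\cdot v_{\nu_l}-b_l|\le L^{-2}$.

Polynomially many cells cover $\mathcal C$. On a nonempty cell $\mathcal A$, property (T1) and Lemma B(b) give, for large $N$,
$$q:=|b|\le2,\qquad\sigma_V(u)=\sum_lb_l^4+O(1/L).\tag{D.2}$$

Put $r=4\lambda q^3$, and let $z$ be a standard Gaussian vector in $\mathbb R^N$. Gaussian integration by parts gives
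$$\frac d{dy}\,\mathbb E\log\int_{\mathcal A}e^{\sqrt y\,G(u)+\sqrt{(1-y)Nr}\,z\cdot u}\,d\pi_1=\frac N2\,\mathbb E\big\langle\lambda-r-\lambda(u\cdot u')^4+r\,u\cdot u'\big\rangle+o(N),$$
where $u,u'$ are independent samples from the corresponding Gibbs measure. The bracket is at most $\lambda-r+3\lambda q^4$.

Write $b=q\,(c_1,\dots,c_L)$ with $\sum_lc_l^2=1$, and set $w=\sum_lc_l\hat\xi^{\nu_l}$. On $\mathcal A$, the vector $x=\sqrt N\,u$ satisfies $x\cdot w\ge N(q-1/L)$ and $|x|^2=N+o(N)$. At $y=0$ we use these two facts to insert the factor $e^{r\,x\cdot w-r|x|^2/2}$, and then drop the restriction to $\mathcal A$. The integral factorizes over the coordinates. With $\Psi(Y)=\mathbb E_xe^{\sqrt r\,Yx-rx^2/2}$ for a scalar weight $x$, the result is
$$\frac1N\,\mathbb E\log Z^G(\mathcal A)\le\frac1N\sum_i\mathbb E_z\log\Psi(\sqrt r\,w_i+z_i)-\frac52\lambda q^4+\lambda\sum_lb_l^4+O(1/L)+o(1).\tag{D.3}$$

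*Step 3: mixtures of patterns gain nothing.* Under the product prior, the summands in (D.3) are i.i.d. and bounded in absolute value by $C(1+w_i^2)$. Bernstein's inequality and a union bound apply. With probability tending to one, also under $\pi$, their average is within $o(1)$ of its mean for all cells simultaneously.

This mean is $\mathbb E\log\Psi(Y)$, where $Y=\sum_lc_lY_l$ and the $Y_l$ are independent copies of the scalar $\sqrt r\,x+z$. The function $\Psi$ is the density of $Y_1$ relative to $\mathcal N(0,1)$. Therefore
$$\mathbb E\log\Psi(Y)\le\mathsf D\big(\operatorname{law}(Y)\,\|\,\mathcal N(0,1)\big)\le\psi(r).$$
The first inequality is the positivity of relative entropy. The second is (8), since $Y$ and $Y_1$ have the same second moment. Thus
$$\frac1N\,\mathbb E\log Z^G(\mathcal A)\le\Phi_\lambda(q)-\lambda\Big(q^4-\sum_lb_l^4\Big)+O(1/L)+o(1).\tag{D.4}$$
Note that $\sum_lb_l^4\le q^4$.

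*Step 4: summing over cells.* Each $\log Z^G(\mathcal A)$ has Gaussian concentration with variance $O(N)$. Summing over polynomially many cells therefore costs $o(N)$. Letting $L\to\infty$ in (D.4) proves the first assertion.

Now let $\lambda$ be regular. If $\Phi_\lambda(q)-\lambda(q^4-\sum_lb_l^4)$ is close to $\Phi^*_\lambda$, then $q$ is close to $m_\lambda$ and $\sum_lb_l^4$ is close to $m_\lambda^4$. Since
$$\sum_lb_l^4\le q^2\max_lb_l^2\le q^4,$$
the value $\max_l|b_l|$ is close to $m_\lambda$ as well. These implications are uniform in $L$. Hence there is $c_\eta>0$ such that, for large $L$, the right side of (D.4) is at most $\Phi_\lambda^*-2c_\eta$ on every cell that meets $\mathcal B_\eta$. This proves the second assertion. ∎

### D.3. Proof of Theorem 1

For large $N$ we have $\pi\le2\pi_1^{\otimes P}$. With probability tending to one, $\mathcal G$ has posterior mass at least $1/2$, and Lemmas D1 and D2 give
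$$e^{-NPf_N}\le2\int_{\mathcal G}e^\ell\,d\pi\le4\,e^{-\lambda NP/2+o(NP)}Z(\mathcal C)^P\le e^{-NP(\lambda/2-\Phi_\lambda^*-o(1))}.$$
So $f_N\ge\lambda/2-\Phi^*_\lambda-o(1)$ with probability tending to one.

Since $\mathbb Ee^{-NPf_N}=1$, the negative part of $f_N$ has expectation at most $1/(NP)$. It follows that the negative part of $f_N-(\lambda/2-\Phi^*_\lambda)$ tends to zero in $L^1$. By Proposition C, so does its positive part. ∎

### D.4. Proof of Theorem 2

Theorem 1 and Lemma D1 show that, with probability tending to one, the posterior density on $\mathcal G$ with respect to $\pi_1^{\otimes P}$ is at most
$$\exp\Big(\sum_\mu\big(H(v'_\mu)-N\Phi_\lambda^*\big)-\frac M8\|A_{V'}-A_V\|_0^2+o(NP)\Big).$$
Fix $\eta,\eta'>0$. By Lemma D2, the students in $\mathcal G$ with at least $\eta'P$ columns in $\mathcal B_\eta$ have posterior mass at most $2^Pe^{-c_\eta\eta'NP+o(NP)}$. Those with $\|A_{V'}-A_V\|_0^2\ge\eta'P\beta^4$ have mass at most $e^{-\bar\alpha\eta'NP/8+o(NP)}$. Consequently, in probability,
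$$\frac1P\#\{\mu:v'_\mu\in\mathcal B_\eta\}\to0,\qquad\frac{\|A_{V'}-A_V\|_0^2}{P\beta^4}\to0.\tag{D.5}$$

*Part 1.* The first limit in (D.5) gives $Q\le m_\lambda+\eta+o(1)$, which suffices if $m_\lambda=0$.

Otherwise, take $\eta<m_\lambda$ so small that $2(m_\lambda-\eta)^4>m_\lambda^4+\eta$. Join a teacher column to a student column whenever their absolute overlap is at least $m_\lambda-\eta$. All degrees in this bipartite graph are bounded, by Lemma B(b).

Every student column outside $\mathcal B_\eta$ has degree exactly one. Since $V$ and $V'$ are exchangeable, all but $o(P)$ teacher columns also have degree one. Deleting the exceptional vertices removes $o(P)$ edges and leaves a matching of size $P-o(P)$. Thus $Q\ge m_\lambda-\eta-o(1)$. Let $\eta\to0$.

*Part 2.* By (D.5) and the boundedness of $\sigma_V$, we have $P^{-1}\sum_\mu\sigma_V(v'_\mu)\to m_\lambda^4$. Proposition B, Lemma B(b,c) and the second limit in (D.5) give the formula for the divergence. By (B.2),
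$$\Big(\sum_{i<j}\big(J_{ij}(\xi)-J_{ij}(\hat\xi)\big)^2\Big)^{1/2}\le\frac1\beta\|A_{V'}-A_V\|_0+C\beta\sqrt{\gamma P}=o(\sqrt P).$$

*Part 3.* Return to the unconditioned prior. There $Q\le\|V\|_F\|V'\|_F/P$ is bounded in $L^2$, so part 1 gives $\mathbb EQ(\hat\xi,\xi)\to m_\lambda$. Given the estimator, let $V^\star$ be $V$ with its columns permuted and signed so as to align optimally with $\tilde\xi$, ties being broken by a fixed rule. Define $V'^\star$ in the same way. These two matrices are conditionally i.i.d. given $\mathcal S$. Cauchy–Schwarz gives
$$\big(\mathbb E\,Q(\hat\xi,\tilde\xi)\big)^2\le\frac1P\,\mathbb E\big\|\mathbb E[V^\star\mid\mathcal S]\big\|_F^2=\frac1P\,\mathbb E\sum_\mu v^\star_\mu\cdot v'^\star_\mu\le\mathbb E\,Q(\hat\xi,\xi),$$
and the right side tends to $m_\lambda$. ∎
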